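# Majority Votes over Uncertain Kernel Matrices: Perfect Fits Exist but Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

When a kernel matrix is known only to lie in an uncertainty set, one can predict by letting the kernels in the set vote, all with the same coefficients. We ask whether such a vote can be trained to label every training point correctly. For almost every nominal kernel it can, by the Borsuk–Ulam theorem. Our main result is a dichotomy for the cost of finding the coefficients. For every fixed, compactly supported distribution of voters with unique medians, either the vote coincides with a single kernel, or training is PPA-hard. For the standard norm-bounded uncertainty sets, training is PPA-complete unless the set is a box. Hardness persists for nearly equal positive definite kernels of polynomial condition number. We also classify every required vote share above one half and, for two uncertain parameters, every share. For the two-dimensional $\ell_1$ set, training is a linear system up to share $4/9$, PPA-complete from there up to $1/2$, NP-hard strictly between $1/2$ and $1$, and convex at $1$.

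**Keywords:** uncertain kernels, majority vote, chance constraints, PPA, Condorcet cycles

## 1. Introduction

A kernel classifier built from examples $(\mathbf x_i,y_i)$, $i=1,\dots,n$, predicts the sign of $\sum_j\alpha_jy_jK(\mathbf x_j,\mathbf x)+b$. Ben-Tal et al. (2012) study the case in which the kernel matrix is only known to have the form

$$\mathbf K(\eta)=\mathbf K_0+\sum_{l=1}^L\eta_l\mathbf K_l,\qquad \eta\in\mathcal B_p=\{\eta\ge0:\|\eta\|_p\le\kappa\}.\tag{1}$$

One of their prediction rules draws $\eta$ uniformly from $\mathcal B_p$ several times and takes a majority vote, with the same $(\alpha,b)$ for every draw. Their coefficients, however, are trained for a minimax objective that does not involve the vote.

A single positive definite kernel can fit any labels, and the fit is found by solving a linear system. We ask whether these two facts survive the vote. More generally, we ask for coefficients that give every training point a share $\tau$ of correct votes. As in kernel interpolation, the coefficients may have either sign.

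For a simple majority the first fact survives and the second does not, unless the class PPA can be solved in polynomial time. As $\tau$ varies, the problem passes through four regimes, already for $L=2$ and $p=1$.

| Required share | Does a fit always exist? | Training |
|---|---|---|
| $0<\tau\le4/9$ | yes | one linear system |
| $4/9<\tau\le1/2$ | yes | PPA-complete |
| $1/2<\tau<1$ | no | NP-hard |
| $\tau=1$ | no | linear programming |

Table 1: Uniform voters on $\mathcal B_1$ with $L=2$. Ties count as correct.

Section 2 gives the example behind the results, and Section 3 reviews earlier work. Section 4 proves that fits exist. Section 5 states the classification for arbitrary distributions and applies it to (1). The reductions are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector and $e_k$ for the coordinate vectors. Put $Y=\mathrm{diag}(y)$ and $Q(\eta)=Y\mathbf K(\eta)Y$.

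A vector $a\in\mathbb R^{L+1}$ is identified with the affine function $a(\eta)=a_0+\sum_la_l\eta_l$. For matrices $A_0,\dots,A_L$, the symbol $(Av)_k$ denotes the vector $((A_lv)_k)_{l=0}^L\in\mathbb R^{L+1}$.

## 2. Motivation: A Vote Is Not a Kernel

Take $L=2$ and $p=1$, so that $\mathcal B_1$ is a triangle, and let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $\eta$. The three affine functions $3\lambda_j-1$ sum to zero, so no single $\eta$ makes them all negative. Yet each is negative on $5/9$ of the triangle, and the majority declares all three negative.

This is Condorcet's paradox, and it shows that no fixed kernel reproduces the vote. We will show that any such paradox, however slight, lets the training constraints simulate circuits of median gates.

## 3. Related Work

The class PPA (Papadimitriou, 1994) consists of search problems whose solutions are guaranteed by a parity argument. It contains the computation of Nash equilibria. We use the following result.

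**Theorem 1 [Filos-Ratsikas and Goldberg, 2019]** *The following problems are PPA-complete.*

- *Necklace splitting: given a string of beads of $k$ colours, with an even number of each, cut it in at most $k$ places and share the pieces between two people so that every colour is halved.*
- *Discrete ham sandwich: given $n$ finite sets in $\mathbb Q^n$, find a hyperplane with at least half of each set on each closed side.*

For the related consensus halving problem, Deligkas et al. (2022) proved hardness for constant error, and Liu et al. (2026) located the threshold of PPA-hardness at error $1/3$. Their threshold also comes from an obstruction involving three sets. In all these reductions the measures are designed freely. Here one distribution is prescribed, the constraints are one-sided, and their coefficients must form positive definite matrices. The ham sandwich instances behind Theorem 1 also have exponentially large coordinates, which we avoid.

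Our training conditions are individual linear chance constraints. Bhadra et al. (2010) instead place a chance constraint on the SVM objective. Linear chance constraints with $\tau\ge1/2$ are convex for uniform distributions on centrally symmetric convex bodies (Lagoa, 1999; see also Meyer and Reisner, 1991). NP-hardness is known when the distribution is part of the input (Luedtke et al., 2010), and for Gaussians of growing dimension with $\tau<1/2$ and side constraints (Jiang and Xie, 2022). Our hardness results hold for each fixed distribution meeting a geometric condition, with no objective and no side constraints.

The geometry of majority cycles is classical in spatial voting (Plott, 1967; Davis et al., 1972; Greenberg, 1979). Proposition 4 is a version of those arguments. Our contribution is its computational consequence.

## 4. The Voting Model and the Existence of a Fit

Fix $L$, a compactly supported probability distribution $P$ on $\mathbb R^L_+$, and $\tau\in(0,1]$. The margin of example $i$ is the affine function

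$$\mu_i(\eta)=(Q(\eta)\alpha)_i+y_ib .$$

An affine function *wins* if it lies in the cone

$$W_\tau=\{a:P(a(\eta)\ge0)\ge\tau\},$$

and *loses* otherwise. A *fit* is a pair $(\alpha,b)\neq0$ for which every margin wins.

We say that $P$ has *unique medians* if every affine function of $\eta$ has exactly one median. Uniform distributions on convex bodies have this property, as do uniform distributions on an odd number of points. The next theorem, a variant of the ham sandwich theorem, gives fits that do not rely on ties.

**Theorem 2** *Let $P$ have unique medians, and fix $\mathbf K_0,\dots,\mathbf K_L$. For almost every diagonal matrix $\Delta$, the following holds after replacing $\mathbf K_0$ by $\mathbf K_0+\Delta$. For every labelling there is an $\alpha$ such that, with $b=0$, every margin has median $1$. In particular, $P(\mu_i>0)>1/2$ for all $i$.*

**Proof** It suffices to treat one labelling. Let $M_i(\alpha)$ be the median of $(Q(\eta)\alpha)_i$ before the replacement. The map $M$ is odd, homogeneous and Lipschitz. After the replacement, the medians are $M(\alpha)+\Delta\alpha$.

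Suppose that this vanishes at a unit vector with support $S$. Then $(\Delta_{ii})_{i\in S}=(-M_i(\alpha)/\alpha_i)_{i\in S}$ lies in a locally Lipschitz image of a manifold of dimension $|S|-1$. That image is null in $\mathbb R^S$. Hence, for almost every $\Delta$, the only zero is $\alpha=0$.

By the Borsuk–Ulam theorem, the odd map $(\alpha,t)\mapsto M(\alpha)+\Delta\alpha-t\mathbf 1$ has a zero on the unit sphere of $\mathbb R^{n+1}$. There $t\ne0$, and $\alpha/t$ is the required vector. Finally, $P(\mu_i\le0)\ge1/2$ would make $0$ a second median. ∎

## 5. The Complexity of Training the Vote

### 5.1 Assumptions

The problem $\mathrm{VOTE}(P,\tau)$ takes as input rational matrices $\mathbf K_0\succ0$ and $\mathbf K_l\succeq0$, labels $y$, and an integer $T$ in unary. It asks for $(\alpha,b)$ such that

$$\|(\alpha,b)\|=1,\qquad P(\mu_i\ge-1/T)\ge\tau-1/T\quad\text{for all }i.\tag{2}$$

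Membership in PPA means polynomial-time reducibility to a problem of that class.

For membership only, we assume that $P$ is *effective*: in time polynomial in $T$, one can list rational points whose empirical distribution is within $1/T$ of $P$ on every closed halfspace. Uniform distributions on finite rational sets are effective. So is the uniform distribution on $\mathcal B_p$ for rational $\kappa$ and rational or infinite $p$, by taking a grid of mesh $O(1/T)$.

A *$k$-cycle* is a family of $k$ losing functions with sum zero. A *centre* is a point $\eta^*\ge0$ such that every $a$ with $a(\eta^*)\ge0$ wins, that is, a point of halfspace depth at least $\tau$.

Our main tool is the function

$$q(a)=\max\{t:a-t\mathbf 1\in W_\tau\}.$$

It is a quantile of $a(\eta)/(1+\sum_l\eta_l)$, which is a random convex combination of the coordinates of $a$. Thus $q$ is nondecreasing, positively homogeneous and 1-Lipschitz, and

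$$q(a+t\mathbf 1)=q(a)+t,\qquad W_\tau=\{a:q(a)\ge0\}.$$

If $\sum_ja^j=0$ and $\sum_jq(a^j)<0$, then adding suitable multiples of $\mathbf 1$ to the $a^j$ produces a cycle.

### 5.2 The Classification

**Theorem 3** *Fix $P$ and $\tau$.*

*(a) If there is a centre $\eta^*$, then $\alpha=Q(\eta^*)^{-1}\mathbf 1$, $b=0$ is a fit. If $W_\tau$ is convex, the constraints $\mu_i\in W_\tau$ are convex.*

*(b) If $\tau\le1/2$ and there is a 3-cycle, then $\mathrm{VOTE}(P,\tau)$ is PPA-hard. It is PPA-complete if $P$ is effective.*

*(c) If $W_\tau$ is not convex and there is a 2-cycle, then deciding whether a fit exists is NP-hard. It is even NP-hard to distinguish instances where some $(\alpha,b)$ has $P(\mu_i>0)\ge\tau$ for all $i$ from instances where no unit vector has $P(\mu_i\ge-1/T)\ge\tau$ for all $i$.*

*For any fixed $\xi>0$, the instances in (b) and (c) can be chosen with $\mathbf K_l\preceq(1+\xi)\mathbf K_{l'}$ for all $l,l'$, and with $T$ and all condition numbers polynomial in $n$.*

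**Proof** In (a), the stated $\alpha$ gives $\mu_i(\eta^*)=1$ for all $i$. The second claim holds because $\mu_i$ is linear in $(\alpha,b)$. For (b) and (c), see Appendices B and C. Both use Lemma 6, whose first part gives the final assertion. ∎

The next proposition shows when these cases are exhaustive.

**Proposition 4**

1. *If $\tau=1/2$ and $P$ has unique medians, then either $W_\tau=\{a:a(\eta^*)\ge0\}$ for some $\eta^*\ge0$, or there is a 3-cycle.*
2. *If $\tau>1/2$, $W_\tau$ is not convex and there is no 2-cycle, then $W_\tau=W_{1/2}$ and there is a 3-cycle. The rule is then a simple majority, to which Theorem 3(b) applies.*
3. *There is always a centre or an $(L+1)$-cycle. In particular, (a) or (b) applies whenever $L\le2$ and $\tau\le1/2$.*

**Proof** Suppose first that $q$ is odd. If it is not additive, some triple with sum zero has $\sum_jq(a^j)\neq0$. This triple or its negative gives a 3-cycle. If $q$ is additive, then $q(a)=\lambda^\top a$ with $\lambda\ge0$. The constant function $-1$ loses, so $\lambda_0>0$ and $\lambda$ is a positive multiple of some $(1,\eta^*)$.

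For part 1, there is no 2-cycle when $\tau\le1/2$, because $P(a\ge0)+P(-a\ge0)\ge1$. Hence $q(a)+q(-a)\ge0$. If the inequality were strict, a shift by a multiple of $\mathbf 1$ would make both terms positive, and $a(\eta)$ would have several medians. So $q$ is odd.

For part 2, events of probability at least $1/2$ and at least $\tau$ intersect, so $q_\tau(a)\le q_{1/2}(a)\le-q_\tau(-a)$. Without a 2-cycle these are equalities. Then $q$ is odd, and it is not linear because $W_\tau$ is not convex.

For part 3, the losing functions form an open cone. If its convex hull misses $0$, some $\lambda$ has $\lambda^\top a<0$ for all losing $a$. Negative vectors and the constant $-1$ lose, so $\lambda\ge0$ and $\lambda_0>0$. This gives a centre.

Otherwise some convex combination of losing functions $a^j$ vanishes. Then $\mathbf 1$ is a nonnegative combination of the vectors $\tilde a^j=a^j-q(a^j)\mathbf 1$. Carathéodory's theorem gives $\mathbf 1=\sum_{j=1}^{L+1}c_j\tilde a^j$ with $c_j\ge0$. The vectors $c_j\tilde a^j-\mathbf 1/(L+1)$ form a cycle. ∎

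### 5.3 Application to the Uncertainty Set (1)

**Theorem 5** *Let $P$ be uniform on $\mathcal B_p$, with $\kappa>0$ rational and $p\ge1$ rational or infinite.*

1. *If $L=1$ or $p=\infty$, there is a centre for $\tau\le1/2$, and $W_\tau$ is convex for $\tau\ge1/2$.*
2. *If $L\ge2$ and $p<\infty$, training is PPA-complete for $\tau=1/2$, NP-hard for $1/2<\tau<1$, and convex for $\tau=1$.*
3. *If $L\ge2$ and $p=1$, there is a centre for $\tau\le(L/(L+1))^L$, and training is PPA-complete for $4/9<\tau\le1/2$.*
4. *Let $L\ge2$ and let $R\ge3$ be odd. For every $p$, almost every sample of $R$ voters from $P$, used for all training points, makes majority training PPA-hard.*

**Proof** In part 1 the body is centrally symmetric. Its midpoint is a centre for $\tau\le1/2$, and convexity is the result of Lagoa quoted in Section 3.

For part 2, $W_1$ consists of the functions that are nonnegative on $\mathcal B_p$, so it is convex. We show that $W_\tau$ is not convex for $0<\tau<1$. The computation is an instance of the second-order expansion of quantiles (Gouriéroux et al., 2000).

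Take $\kappa=1$ and put $r(t)=(1-t^p)^{1/p}$. Then $\eta_1$ has a density $f$ proportional to $r^{L-1}$, and $\eta_2=r(\eta_1)Z$, where $Z\in[0,1]$ is nonconstant and independent of $\eta_1$. Define $t_0\in(0,1)$ by $P(\eta_1\ge t_0)=\tau$, and put

$$X_s=\eta_1+s\,(\eta_2-r(t_0)\mathbb EZ),\qquad k(t)=r(t)Z-r(t_0)\mathbb EZ.$$

Given $Z$, and for small $s$, the event $X_s\ge t_0$ is the event $\eta_1\ge t_s$, where $t_s+sk(t_s)=t_0$. Uniformly in $Z$,

$$t_s=t_0-sk(t_0)+s^2k(t_0)k'(t_0)+O(|s|^3).$$

Expanding $P(\eta_1\ge t_s)$ and averaging over $Z$ gives

$$P(X_s\ge t_0)=\tau-\tfrac12s^2\,(fr^2)'(t_0)\operatorname{Var}Z+O(|s|^3).$$

The function $fr^2$ is proportional to $r^{L+1}$, whose derivative is negative. So the probability exceeds $\tau$ for small $s\neq0$. For small $\varepsilon>0$, both functions $X_{\pm s}-t_0-\varepsilon$ therefore win, while their average loses.

At $\tau=1/2$, Proposition 4 now gives a 3-cycle. For $\tau>1/2$, the function $\eta_1$ minus its median forms a 2-cycle with its negative. Theorem 3 applies in both cases.

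For part 3, every halfspace containing the centroid of a convex body in $\mathbb R^L$ contains at least a fraction $(L/(L+1))^L$ of its volume (Grünbaum, 1960). This gives the centre. Now take three barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ of the simplex $\mathcal B_1$. Divided by their sum, they are uniform on a triangle. Each function $3\lambda_j-(\lambda_1+\lambda_2+\lambda_3)$ is thus nonnegative with probability $4/9$, and the three form a cycle for $\tau>4/9$.

For part 4, almost surely no three voters are collinear. Suppose that there is a centre. Every hyperplane through it has at least $(R+1)/2$ voters on each closed side, so the centre is itself a voter. Take a hyperplane through it and exactly one other voter. One open side contains at most $(R-3)/2$ voters. Tilting the hyperplane about the centre moves the second voter to the other side, a contradiction. Proposition 4 gives a 3-cycle. ∎

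### 5.4 Remarks

For $L=2$ the two bounds in part 3 coincide, which gives the thresholds in Table 1. Parts 1 and 4 show that sampling can create hardness: on a box the ideal vote is one kernel, while a vote of three sampled kernels is hard to train.

Theorem 3(c) also holds under the SVM constraints $0\le\alpha_i\le C$ and $\sum_iy_i\alpha_i=0$, as shown in Appendix C. Theorem 2 and Theorem 3(b) concern coefficients of either sign.

## 6. Conclusion

A majority of uncertain kernels can generically fit any labels. Unless that majority is a single kernel, finding the fit is as hard as necklace splitting. For $L\ge2$ and $p<\infty$, no polynomial-time method can guarantee (2) at $\tau=1/2$ unless all of PPA is tractable. The nominal and unanimous rules, on either side of the majority rule, both lead to convex problems.

The classification covers all shares above one half, simple majorities with unique medians, and all shares when $L\le2$. For $L\ge3$ we do not classify shares $\tau\le1/2$ that have neither a centre nor a 3-cycle. The results concern training and make no claim about generalization.

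## Appendix A. Realizing Sums of Quantiles by Kernels

The following lemma splits each row of a positive definite system into parts that vote separately. The parts may be arbitrary as long as their sum is the original row.

**Lemma 6** *Let $0<\xi\le1/4$, $0<\varepsilon\le1$ and $\beta\ge1$ be rational, and let $J\ge2$. Let $H_0,\dots,H_L$ be rational symmetric $m\times m$ matrices with $\|H_l-I\|_2\le\xi$. Let $B_{kj}:\mathbb R^m\to\mathbb R^{L+1}$, for $k\le m$ and $j\le J$, be rational linear maps with*

$$\sum_jB_{kj}v=(Hv)_k,\qquad\|B_{kj}v\|\le\beta\|v\|.$$

*Put $F_k(v)=\sum_jq(B_{kj}v)$ and $\Lambda=8Jm^2\beta^2/(\varepsilon\xi^2)$. In polynomial time one can construct kernels and labels on $2mJ$ points with the following properties.*

*(i) $(1-2\xi)\mathbf K^\circ\preceq\mathbf K_l\preceq(1+2\xi)\mathbf K^\circ$, where $\mathbf K^\circ$ has eigenvalues $1/J$ and $\Lambda$.*

*(ii) From any unit $(\alpha,b)$ with $P(\mu_i\ge-\varepsilon/2)\ge\tau$ for all $i$, one can compute $v\ne0$ with $F_k(v)\ge-3J\varepsilon\|v\|$ for all $k$.*

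*(iii) If a unit $v$ has $F_k(v)\ge J\varepsilon$ for all $k$, then some $(\alpha,0)$ with $\sum_iy_i\alpha_i=0$ has $P(\mu_i>0)\ge\tau$ for all $i$. If all $v_k\ge1/3$, this $\alpha$ is nonnegative.*

**Proof** For $\alpha\in\mathbb R^{m\times J}$ put $v_k=\frac1J\sum_j\alpha_{kj}$ and $d_{kj}=\alpha_{kj}-v_k$. Define symmetric matrices $\hat Q_l$ by

$$\alpha^\top\hat Q_l\alpha=\Lambda\|d\|_2^2+v^\top H_lv+2\sum_{k,j}d_{kj}(B_{kj}v)_l .$$

Let $\mathbf K_l=\mathrm{diag}(\hat Q_l,\hat Q_l)$, with labels $+1$ on the first copy and $-1$ on the second. Then $Y\mathbf K_lY=\mathbf K_l$.

The last term of the quadratic form has modulus at most

$$2\beta\sqrt{mJ}\,\|d\|_2\|v\|_2\le\xi\,(\Lambda\|d\|_2^2+\|v\|_2^2).$$

The form in parentheses has eigenvalues $\Lambda$ and $1/J$, which proves (i).

When we differentiate, the two terms $\pm\frac1J(Hv)_k$ cancel, leaving

$$(\hat Q\alpha)_{kj}=\Lambda d_{kj}\mathbf 1+B_{kj}v+\frac1J\sum_{k',j'}d_{k'j'}B_{k'j'}e_k .$$

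Consequently

$$\big|q((\hat Q\alpha)_{kj})-\Lambda d_{kj}-q(B_{kj}v)\big|\le m\beta\|d\|.\tag{3}$$

For (ii) we first remove the offset. By symmetry assume $b\le0$. If $b<-\varepsilon/2$, each row of the first copy, without the offset, is positive with probability at least $\tau$. The coefficients of that copy are then nonzero, and we normalize them. If $|b|\le\varepsilon/2$, one copy has coefficients of norm one, and we take it. In both cases we obtain a unit $\alpha\in\mathbb R^{m\times J}$ with $q((\hat Q\alpha)_{kj})\ge-\varepsilon$ for all $k,j$.

Since $\|v\|\le1$ and $\|d\|\le2$, (3) gives $\Lambda d_{kj}\ge-4m\beta$. As $\sum_jd_{kj}=0$, it follows that

$$\|d\|\le4Jm\beta/\Lambda\le\varepsilon/(2m\beta).$$

Hence $\|v\|\ge1/2$. Summing (3) over $j$ gives $F_k(v)\ge-\frac32J\varepsilon\ge-3J\varepsilon\|v\|$.

For (iii), choose $\Lambda d_{kj}=F_k(v)/J-q(B_{kj}v)$. These numbers sum to zero over $j$, and $\|d\|\le2\beta/\Lambda<1/3$. By (3), the vector $\alpha_{kj}=v_k+d_{kj}$ satisfies $q((\hat Q\alpha)_{kj})\ge\varepsilon-2m\beta^2/\Lambda>0$. Use it on both copies. ∎

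## Appendix B. Proof of Theorem 3(b)

### B.1 Membership

List points $\eta^r$ that approximate $P$ within $1/T$, and form the $n$ sets $\{Q(\eta^r)e_i\}_r\subset\mathbb Q^n$. Separate coincident points by moving each coordinate by less than $1/(nT)$. Write a ham sandwich cut as $\alpha^\top z=t$, with $\|\alpha\|=1$ and $t\ge0$. With $b=0$, each margin is at least $-1/T$ on at least half of the list. This gives (2), and Theorem 1 gives membership.

### B.2 From a Cycle to a Median Gate

A 3-cycle remains one when $\tau$ is lowered slightly. For the rest of this appendix, $q$ refers to such a level $\tau'<\tau$.

The losing set is open, so we may fix a rational cycle $a^1,a^2,a^3$ with $\|a^j\|\le1/3$. Choose a rational $\gamma>0$ with $q(a^j)\le-\gamma$ for all $j$. Define

$$g(s_1,s_2,s_3)=q\Big(\sum_js_j\big(\tfrac13\mathbf 1+a^j\big)\Big).$$

This function is nondecreasing and positively homogeneous. It satisfies $g(s+t\mathbf 1)=g(s)+t$ and $0\le g(e_j)\le\rho$, where $\rho=1/3-\gamma$.

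The next lemma amplifies this small bias, in the spirit of Valiant (1984). For linear $g$, the recurrence is that of the classical problem of points with three players.

**Lemma 7** *For every integer $M\ge1$, a circuit of $M^3$ copies of $g$ computes a function $G$ with*

$$G(s)\le\operatorname{med}(s)+e^{-6\gamma^2M}\big(\max(s)-\operatorname{med}(s)\big).$$

**Proof** For $1\le i,j,k\le M$ put $G_{0jk}=s_1$, $G_{i0k}=s_2$, $G_{ij0}=s_3$ and

$$G_{ijk}=g(G_{i-1,j,k},\,G_{i,j-1,k},\,G_{i,j,k-1}).$$

Let $G=G_{MMM}$ and $\pi(i,\nu)=\Pr(\mathrm{Bin}(\nu,\rho)\ge i)$. We claim that $G_{ijk}(e_1)\le\pi(i,i+j+k)$. This holds on the boundary. For the induction, put $\nu=i+j+k$, $A=\pi(i-1,\nu-1)$ and $B=\pi(i,\nu-1)\le A$. Then

$$G_{ijk}(e_1)\le g(A,B,B)\le\rho A+(1-\rho)B=\pi(i,\nu).$$

Hoeffding's inequality gives $G(e_1)\le\pi(M,3M)\le e^{-6\gamma^2M}$. The same argument applies to $e_2$ and $e_3$. Finally, $s\le\operatorname{med}(s)\mathbf 1+(\max(s)-\operatorname{med}(s))e_j$ for some $j$, and $G$ inherits monotonicity, homogeneity and the translation rule from $g$. ∎

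### B.3 Necklaces as Median Circuits

A *median circuit* on $\mathbb R^D$ has rational linear forms as leaves. Its gates are rational convex combinations and medians of three inputs. Every node computes an odd function, and a copy with negated leaves computes its negative.

**Lemma 8** *Given a necklace with $D-1$ colours, one can construct in polynomial time an inverse-polynomial $\varepsilon_1\le1$ and a median circuit with outputs $f_1,\dots,f_D$ and leaves bounded by $3\|x\|$ in modulus, with the following property. Any $x\ne0$ with $f_i(x)\ge-\varepsilon_1\|x\|$ for all $i$ yields a splitting in polynomial time.*

**Proof** Append one extra bead of each colour, and let $N$ be the resulting number of beads. We use the continuous encoding of Alon and West (1986). Put $s_j=\frac1D\sum_{k<j}|x_k|$ and give the interval $[s_j,s_{j+1}]$ the sign of $x_j$. Divide $[0,s_{D+1}]$ into $N$ equal cells, one for each bead. Let $\pi_c$ be the projection onto cell $c$, and write $t^\pm=\max(\pm t,0)$. Then

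$$h_i(x)=\frac1{2DN}\sum_{c\text{ of colour }i}\ \sum_{j=1}^D\Big[\pi_c\big(s_j+x_j^+/D\big)-\pi_c\big(s_j+x_j^-/D\big)\Big]$$

is the signed length of colour $i$, divided by $2DN$. It is odd in $x$.

*Decoding.* Suppose that $|h_i(x)|<\|x\|/(2D^2N^2)$ for all $i<D$. Then each signed length has modulus less than one cell. Each colour has an odd number of cells, so one of them has a sign change in its interior. There are at most $D-1$ sign changes, so each colour has exactly one such cell.

The other cells of that colour contribute an even multiple of the cell length, of modulus less than two cells. They are therefore split evenly. If the cut bead is an original bead, give it to the person holding the extra bead of its colour. Removing the extra beads leaves a valid splitting.

*The circuit.* The function $h_i$ is computed from the leaves $0,\pm x_k$ by convex combinations, minima and maxima, with all values in $[-\|x\|,\|x\|]$. Negative terms use a copy with negated leaves and with minima and maxima exchanged.

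To replace these gates by medians we supply a reference sign, as consensus halving reductions do (see Deligkas et al., 2022). For each $r\le D$, replace $\max(s,t)$ by $\operatorname{med}(s,t,2x_r)$ and $\min(s,t)$ by $\operatorname{med}(s,t,-2x_r)$. The resulting function $h_i^r$ equals $h_i$ when $2x_r\ge\|x\|$. Both are odd, so they agree whenever $2|x_r|\ge\|x\|$.

Combine the $2D$ forms $2x_r\pm x_k$ successively by $(s,t)\mapsto\operatorname{med}(s,t,0)$. The result $\psi_r$ satisfies $|\psi_r|=(2|x_r|-\|x\|)^+$. Put

$$f_i=\frac1D\sum_r\operatorname{med}(h_i^r,\psi_r,-\psi_r)\quad(i<D),\qquad f_D=-\frac1{D-1}\sum_{i<D}f_i .$$

For $i<D$, every nonzero term of $f_i$ has the sign of $h_i$, and a term with $|x_r|=\|x\|$ equals $h_i$. Thus $|h_i|\le D|f_i|$. If all outputs are at least $-\varepsilon_1\|x\|$, then $|f_i|<2D\varepsilon_1\|x\|$ for $i<D$. So $\varepsilon_1=1/(4D^4N^2)$ suffices. ∎

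### B.4 From Circuits to a Square System

Replace each median gate in Lemma 8 by the circuit of Lemma 7. All node values remain in $[-3\|x\|,3\|x\|]$. Every gate is monotone and commutes with adding a constant, so upward errors add along paths. With $M=O(\log N)$, the new outputs satisfy $\tilde f_i\le f_i+\varepsilon_1\|x\|/2$. It is therefore enough to find $x\ne0$ with

$$\tilde f_i(x)\ge-\varepsilon_1\|x\|/2\quad\text{for all }i.\tag{4}$$

Let the new circuit have $V$ gates. Introduce a variable $w_\nu$ for each gate, and put $u=(x,w)$. For a leaf, $w_\nu$ denotes its linear form in $x$. Set $\theta=\varepsilon_1/12$ and $\varepsilon_2=\theta^2/(12V^2)$. Define square matrices $A_0,\dots,A_L$ through the following $V+D$ rows $(Au)_k$:

- for a $g$-gate $\nu$ with inputs $\nu_j$, the row $\sum_jw_{\nu_j}(\frac13\mathbf 1+a^j)-w_\nu\mathbf 1$;
- for a convex combination $\nu$ with weights $c_j$, the row $(\sum_jc_jw_{\nu_j}-w_\nu)\mathbf 1$;
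- for each output gate $o$, the additional row $(w_o+\frac\theta V\sum_{\text{gates }\nu}w_\nu)\mathbf 1$.

We claim that (4) follows from

$$\|u\|=1,\qquad q((Au)_k)\ge-\varepsilon_2\quad\text{for all }k.\tag{5}$$

By induction, each $w_\nu$ exceeds the true value of its gate at $x$ by at most $V\varepsilon_2$. In particular $w_\nu\le U$, where $U=3\|x\|+V\varepsilon_2$. An output row then gives $-\varepsilon_2\le U+\theta U+\theta w_\nu/V$, so $w_\nu\ge-3UV/\theta$ for every gate.

Hence $1=\|u\|\le3UV/\theta$, which implies $V\varepsilon_2\le\theta U/4$. It follows that $U\le4\|x\|$ and $V\varepsilon_2\le\theta\|x\|$, and in particular $x\ne0$. The output rows finally give

$$\tilde f_i(x)\ge-\varepsilon_2-\theta U-V\varepsilon_2\ge-6\theta\|x\|,$$

which is (4).

### B.5 From a Square System to Kernels

Divide all $A_l$ and $\varepsilon_2$ by a common polynomial factor so that all absolute row and column sums are at most $\xi\le1/4$. Put $\varepsilon_3=\varepsilon_2/2$, $\Gamma=1/(\gamma\varepsilon_3)$, $v=(u,z)$ and

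$$H_l=\begin{pmatrix}I&A_l^\top\\A_l&I\end{pmatrix}.$$

Split each row of $Hv$ into three equal parts. In the row of $u_k$, add $\Gamma z_ka^j$ to the $j$th part. The additions sum to zero, so Lemma 6 applies at level $\tau'$ with $J=3$, $\beta=\Gamma$ and $\varepsilon=\varepsilon_3/9$. Take $T\ge\max(2/\varepsilon,1/(\tau-\tau'))$.

Any solution of (2) now yields a unit $v$ at which all the sums $F$ are at least $-\varepsilon_3$. If $z_k>0$, the row of $u_k$ gives $-\varepsilon_3\le\frac54-3\Gamma\gamma z_k$. Thus $z_k\le\varepsilon_3$ for every $k$. The row of $z_k$ gives

$$z_k+q((Au)_k)\ge-\varepsilon_3 .$$

Therefore $q((Au)_k)\ge-\varepsilon_2$ and $z_k\ge-\frac14-\varepsilon_3$. So $\|z\|<1$, whence $\|u\|=1$, and (5) holds. All sizes and inverse tolerances are polynomial in $N$, and Theorem 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3(c)

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). It asks for a truth assignment with exactly one true variable in each of a list of triples.

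*A two-valued constraint.* Take a rational 2-cycle $(\omega,-\omega)$. Then $q(s\omega)+q(-s\omega)=-\sigma|s|$, and after scaling we may assume $\sigma\ge1$.

Since $W_\tau$ is closed and not convex, there are $a,a'$ such that $a\pm a'$ win and $a$ loses. The even function $\chi(s)=q(a+sa')+q(a-sa')$ then has $\chi(1)>\chi(0)$. Multiply $a'$ by the smallest maximizer of $\chi$ on $[0,1]$. This gives $\chi(1)>\max_{|s|\le3/4}\chi(s)$, an inequality that survives a small perturbation making $a,a'$ rational.

For a large integer $M$, put

$$\phi(t,s)=q(ta+sa')+q(ta-sa')+q(-2ta)-M\sigma\big(|s-t|+|s+t|\big).$$

This is a sum of seven values of $q$ at rational linear arguments whose sum is zero. The last term equals $-2M\sigma\max(|s|,|t|)$. For large $M$, therefore, $\phi(t,s)\le-\max(|s|,|t|)$, and $\phi(1,s)$ decreases strictly in $|s|\ge1$. With $I=\{s:3/4<|s|<5/4\}$ we obtain

$$\sup_{s\notin I}\phi(1,s)<\phi(1,\pm1)<0 .$$

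Choose a rational $c>0$ with $-1/c$ strictly between the first two quantities. For a small rational $\delta\in(0,1/2]$, the function

$$E(t,s)=t+\delta s+c\,\phi(t,s)$$

satisfies $E(1,\pm1)>0$, $E(1,s)<0$ for $s\notin I$, and $E(0,\pm1)<0$. By compactness there is a constant $0<\varepsilon_0\le2/5$ such that, for $(t,s)\ne0$,

$$\min\big(t,E(t,s)\big)\ge-\varepsilon_0\max(|t|,|s|)\quad\Longrightarrow\quad t>0\text{ and }s/t\in I.\tag{6}$$

*The reduction.* Use coordinates $v_0=t$ and $v_k=t+\delta s_k$, one for each Boolean variable, and take $H_l=I$. Put

$$F_k=E(t,s_k),\qquad F_0=t-\sigma\sum_{\text{triples }(i,j,k)}|s_i+s_j+s_k+t| .$$

Each $F_k$, including $F_0$, is $q(v_k\mathbf 1)$ plus values of $q$ at arguments with sum zero. After padding with zero arguments, Lemma 6 applies with constant $\beta$ and polynomial $J$. Take $\varepsilon$ to be a small constant divided by $J$.

A satisfying assignment gives $t=1$ and $s_k=\pm1$, with $+1$ for true. Every $F_k$ is then at least a positive constant, and the normalized $v$ has all coordinates at least $1/3$. Lemma 6(iii) gives a fit without ties. After scaling, it also satisfies the SVM constraints.

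Conversely, suppose that a unit $(\alpha,b)$ has $P(\mu_i\ge-1/T)\ge\tau$ for all $i$, where $T\ge2/\varepsilon$. Lemma 6(ii) gives $v\neq0$ with all $F_k\ge-\varepsilon_0\|v\|/4$. Normalize so that $\max(|t|,\|s\|)=1$. Then all $F_k\ge-\varepsilon_0/2$, and $t\ge F_0\ge-\varepsilon_0/2$.

Applying (6) to an index with $\max(|t|,|s_k|)=1$ shows that $t>4/5$. Hence (6) applies to every index, and all $s_k/t$ lie in $I$. For each triple, the bound on $F_0$ gives

$$|s_i+s_j+s_k+t|\le t+\varepsilon_0/2\le5t/4 .$$

Rounding the three ratios $s/t$ to their signs changes their sum by less than $3/4$. The even integer $\operatorname{sign}s_i+\operatorname{sign}s_j+\operatorname{sign}s_k+1$ therefore has modulus less than $2$, and so it is zero. The signs form a satisfying assignment. ∎
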